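# Minimum Vulnerability under Surveillance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum shared edges and minimum vulnerability problems are motivated by a VIP who takes a random route from $s$ to $t$, so that an adversary cannot guess which edge to ambush. We ask how much protection remains if the adversary watches the trip and may set the ambush at any moment. The VIP is allowed to revisit vertices. For undirected multigraphs with $n$ vertices, the answer is governed by the *strength* $\sigma$, the largest edge-connectivity of a subgraph containing $s$ and $t$. We prove that the optimal capture probability lies between $\Omega(1/(\sigma\log n))$ and $O((\log^2 n)/\sigma)$. The upper bound is attained by a strategy computable in polynomial time, and it holds conditionally on every history of the trip. Neither logarithmic factor can be replaced by a constant: the capture probability can be as small as $(\log n)^{-1+o(1)}/\sigma$ and as large as $(\log n)^{1/4-o(1)}/\sigma$. The upper bound extends to highly connected Eulerian digraphs. In general digraphs, no amount of connectivity keeps the capture probability away from 1.

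## 1 Introduction

This paper studies secure routing against an adversary who observes the traveler. Our starting point is the *minimum shared edges* (MSE) problem of Omran *et al.* [17] and its generalization, the *minimum vulnerability* problem of Assadi *et al.* [2]. In their application, a VIP follows one of $k$ paths from $s$ to $t$, chosen at random, and the edges shared by several paths are guarded. An ambush on any other edge then succeeds with probability at most $1/k$.

This guarantee assumes that the ambush is placed before the trip. If the paths are disjoint, an adversary who sees the first edge knows all the others. We therefore consider the following problem.

*Problem 1 (Watched Routing).* Let $G=(V,E)$ be a connected graph with distinct vertices $s$ and $t$. A *strategy* is a probability distribution on finite walks that start at $s$ and end on first reaching $t$. An adversary knows the strategy, watches the walk, and at a moment of its choice secretly places one ambush on any edge. The VIP is *captured* if the walk traverses that edge afterwards. Find a strategy minimizing the probability of capture by the best adversary.

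We write $\mathrm{val}(G)$ for the infimum of this probability. Graphs have $n$ vertices, may have parallel edges, and are undirected unless stated otherwise.

One may also ask for safety at every moment of the trip. A *history* is a proper prefix of the walk, possibly empty, that has positive probability. The *risk* of a strategy is the supremum, over histories $h$ and edges $e$, of
$$\Pr[\,e\text{ is traversed after }h\mid h\,].$$
The capture probability is at most the risk. If a set $F$ of edges is *guarded*, then only edges outside $F$ can be ambushed, and only these count toward the risk. This gives the watched counterpart of weighted MSE.

*Problem 2 (Watched Vulnerability).* Given a graph with nonnegative edge costs, vertices $s$ and $t$, and an integer $k$, find a cheapest set of guarded edges for which some strategy has risk at most $1/k$.

Against an adversary who does not watch, Menger's theorem gives capture probability exactly $1/\lambda$, where $\lambda$ is the size of a minimum $s$-$t$ cut. We show that surveillance replaces $\lambda$ by the *strength* $\sigma$, the largest $k$ such that some $k$-edge-connected subgraph contains both $s$ and $t$. The two can be far apart: $k\geqslant 2$ disjoint paths of length two have $\lambda=k$ and $\sigma=2$.

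**Previous Work.** Assadi *et al.* [2] gave a $\lfloor k/2\rfloor$-approximation for MSE, and solved it in polynomial time for every fixed $k$. Ambush games in which the two players move simultaneously have a long literature; see, e.g., [4, 8, 18]. Attackers who observe before striking are standard in patrolling games [3], where the walker protects targets and has no destination. In the sabotage game [15], an observing adversary deletes an edge after every move, and the traveler sees the deletions. We know of no earlier analysis of Problem 1.

Benjamini *et al.* [6] constructed random lattice paths whose future positions are hard to predict from their past. Bukh and Dubroff [7] nest local random walks in order to cover a graph quickly with little steering. Strength is familiar from cut sparsification [5].

The closest technique is due to Anari and Oveis Gharan [1]. Effective resistances in a $k$-edge-connected graph can be far larger than $1/k$, and they reduce these resistances by adding shortcuts dominated by the cuts of the graph. We borrow this idea. The new difficulty is that our shortcuts must actually be walked, and must themselves be unpredictable.

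**Our results.** We determine the value of Problem 1 on undirected graphs up to polylogarithmic factors, and show that such factors are unavoidable.

- Every $k$-edge-connected graph has a strategy of risk $O((\log^2 n)/k)$. It can be computed in polynomial time, and the VIP needs only $O(\log n)$ bits of working memory to follow it. The bound is informative once $k$ exceeds a constant multiple of $\log^2 n$. It also holds for $k$-arc-connected Eulerian digraphs.
- Every undirected instance satisfies $\Omega(1/(\sigma\log n))\leqslant \mathrm{val}(G)\leqslant O((\log^2 n)/\sigma)$, and every strategy has risk at least $1/\sigma$. The lower bound on $\mathrm{val}(G)$ is tight up to a factor $(\log n)^{o(1)}$. With guards, the same bounds hold after contracting the guarded edges.
- There are simple $k$-edge-connected graphs, with $k$ polynomial in $n$, for which $\mathrm{val}(G)\geqslant(\log n)^{1/4-o(1)}/k$. Thus watching can help the adversary by an unbounded factor even when $\sigma=\lambda$.
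- For every $k$, there are $k$-arc-connected digraphs with capture probability arbitrarily close to 1. In contrast to MSE, Problem 2 on acyclic digraphs is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, for every fixed $\varepsilon>0$, already for $k=2$.

The main idea is to hide a flow inside a random walk on shortcuts of very small weight. In Section 2, we show that this hardly increases the average use of any edge, so that the hidden flow can serve as a new set of shortcuts. In Section 3, we relate the capture probability to the strength. In Section 4, we show that unpredictability forces fluctuations that accumulate over the levels of a hierarchical graph. Section 5 treats directed graphs.

## 2 A Recursive Strategy

In this section, $G$ is $k$-edge-connected. We build a strategy of risk $O((\log^2 n)/k)$ out of smaller random walks.

A *move* is a random walk in $G$ with a fixed starting vertex, at least one step, and finite expected length. It need not be Markovian. A *system* $P$ is a finite collection of moves with positive weights. We add systems by taking their disjoint union, and scale them by scaling the weights.

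Let $P(u,v)$ be the sum, over the moves starting at $u$, of the weight times the probability of ending at $v$. Put $\mathrm{out}_P(u)=\sum_vP(u,v)$ and $\mathrm{in}_P(u)=\sum_vP(v,u)$. The *imbalance* at $u$ is $\mathrm{out}_P(u)-\mathrm{in}_P(u)$, and $P$ is *balanced* at $u$ if this is zero. The *load* of an edge is the sum, over all moves, of the weight times the expected number of traversals of that edge. We write $\mathrm{load}(P)$ for the largest load.

We associate with $P$ the electrical network with conductance $c(u,v)=(P(u,v)+P(v,u))/2$ between distinct vertices $u$ and $v$. Its energy is
$$Q_P(\varphi)=\frac12\sum_{u,v}P(u,v)\,(\varphi(u)-\varphi(v))^2 .$$
For a nonempty set $Z\subseteq V$, the effective resistance $R_P(v,Z)\in[0,\infty]$ is the least $R$ such that $\varphi(v)^2\leqslant R\,Q_P(\varphi)$ for every $\varphi$ vanishing on $Z$. We write $R_P(u,v)$ for $R_P(u,\{v\})$. We use two standard facts [16]. Effective resistance satisfies the triangle inequality. By Foster's theorem, in a network on $N$ vertices, the sum of $c(u,v)R_P(u,v)$ over unordered pairs of positive conductance is at most $N-1$.

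A *run* of $P$ from $v$ to $Z$ starts at $v$. While the current vertex $u$ is outside $Z$, it picks a move starting at $u$ with probability proportional to its weight, and executes the whole move with fresh randomness. An *excursion* from $z\in Z$ executes one such move from $z$ and then a run to $Z$. The *trace* $P|_Z$ is the system that contains the excursion from $z$, with weight $\mathrm{out}_P(z)$, for every $z\in Z$ with $\mathrm{out}_P(z)>0$.

The next lemma restates two known principles in our language. They are the comparison of a nonreversible chain with its symmetrization [11, 13], and the fact that eliminating vertices preserves balance (see, e.g., [9]).

**Lemma 3.** *Let $P$ be balanced outside $Z$, and let $R_P(v,Z)<\infty$ for all $v$.*

*(a) The run from $v$ to $Z$ ends almost surely, and traverses each edge at most $R_P(v,Z)\cdot\mathrm{load}(P)$ times in expectation.*

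*(b) The trace $P|_Z$ has the same loads as $P$, and the same imbalance at each vertex of $Z$.*

*Proof.* Let $X\subseteq V\setminus Z$ be nonempty. By balance, the weight $\sum_{u\notin X,\,v\in X}P(u,v)$ entering $X$ equals the weight leaving it. Both are positive, since otherwise the indicator of $X$ has zero energy and the resistances from $X$ are infinite. Hence $Z$ is reachable from every vertex, and runs have finite expected length.

(a) Assume $v\notin Z$. For $u\notin Z$, let $\mathrm{out}_P(u)g(u)$ be the expected number of moves that the run starts at $u$, and put $g=0$ on $Z$. For $u\notin Z$,
$$\mathrm{out}_P(u)\,g(u)=\mathbf 1_{u=v}+\sum_y g(y)P(y,u).\tag{1}$$
By balance, $g(u)$ is a weighted average of $g$ over the in-neighbors of $u$ whenever $u\notin Z\cup\{v\}$. So $g$ attains its maximum at $v$, since otherwise no weight would enter the set of maximizers. Multiplying (1) by $g(u)$, summing, and using balance gives
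$$g(v)=\sum_u\mathrm{out}_P(u)g(u)^2-\sum_{y,u}g(y)P(y,u)g(u)=Q_P(g).$$
Thus $g(v)^2\leqslant R_P(v,Z)\,g(v)$, and $g\leqslant R_P(v,Z)$ everywhere. A move of weight $w$ starting at $u$ is executed $g(u)w$ times in expectation. This proves (a).

(b) For $u\notin Z$, let $x(u)$ be the expected number of moves started at $u$, summed over the excursions with their weights. Then
$$x(u)=\sum_{z\in Z}P(z,u)+\sum_{y\notin Z}x(y)\frac{P(y,u)}{\mathrm{out}_P(y)} .$$
These equations have a unique solution because runs end almost surely. By balance, the solution is $x=\mathrm{out}_P$. Hence the weighted expected number of executions of each move of $P$ equals its weight. Both claims follow. □

Part (b) involves no resistance. This is what keeps the losses from multiplying in the recursion. The flows that we hide come from the following lemma.

**Lemma 4.** *For every $Z\subseteq V$ with $|Z|\geqslant2$, one can find in polynomial time two systems $f^+$ and $f^-$ of single-edge moves with the following properties. Each has load at most $4/k$ and is balanced outside $Z$. At every vertex of $Z$, their imbalances are opposite and have absolute value at least 1.*

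*Proof.* Replace each edge by two opposite arcs. Edmonds' theorem [12] states that a digraph has $k$ arc-disjoint spanning arborescences with a given root if at least $k$ arcs enter every nonempty set avoiding the root. They can be found in polynomial time. We obtain $k$ spanning trees of $G$, with each edge in at most two of them.

Take a closed tour around each tree, traversing each of its edges twice, and cut the tour at one visit to each vertex of $Z$. The resulting walks use each edge of $G$ at most four times in total. Viewed as edges joining their endpoints, they form a loopless $2k$-regular multigraph on $Z$.

By local search, partition $Z$ into $A$ and $B$ so that every vertex has at least $k$ of its walks going to the other side. Direct these crossing walks from $A$ to $B$. Let $f^+$ contain each of their steps as a move of weight $1/k$, and let $f^-$ contain the reversed steps. □

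Put $\Lambda=\lceil\log_{4/3}n\rceil$ and $\varepsilon=1/(4\Lambda)$. The construction is given in Algorithm 1. It maintains a shrinking set $Z_i$ of terminals, and creates a system $S_i$ of shortcuts among them. As in the cut-matching game [14], we prescribe only a single-commodity flow and accept whatever pairing of the terminals it produces.

**Algorithm 1** HIDDEN-FLOWS

1. $Z_0\leftarrow V$, $\ i\leftarrow0$
2. **while** $|Z_i|\geqslant2$ **do**
3. &emsp; let $f_i^+,f_i^-$ be the systems of Lemma 4 for $Z_i$
4. &emsp; $P_i^{\pm}\leftarrow f_i^{\pm}+\varepsilon\sum_{j<i}S_j$
5. &emsp; $S_i\leftarrow P_i^+|_{Z_i}+P_i^-|_{Z_i}$
6. &emsp; let $Z_{i+1}\ni t$ be a maximal subset of $Z_i$ whose pairwise resistances in $S_i$ exceed 8
7. &emsp; $i\leftarrow i+1$
8. $T\leftarrow i$, $\ P_T^{\pm}\leftarrow\varepsilon\sum_{j<T}S_j$
9. **return** the run of $P_T^+$ from $s$ to $Z_T=\{t\}$, stopped when it first touches $t$

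**Lemma 5.** *Algorithm 1 is well defined, and $T\leqslant\Lambda$. Moreover:*

*(a) For $j\leqslant i\leqslant T$ and $v\in Z_j$, we have $R_{P_i^\pm}(v,Z_i)\leqslant32\Lambda(i-j)$.*

*(b) For $i\leqslant T$, the systems $P_i^\pm$ are balanced outside $Z_i$ and have load at most $8/k$.*

*(c) For $i<T$, the system $S_i$ is balanced everywhere and has load at most $16/k$, and $|Z_{i+1}|\leqslant\frac34|Z_i|$.*

*Proof.* We use induction on $i$. Part (c) for the earlier rounds gives $1\leqslant|Z_i|\leqslant(3/4)^in$, so $i\leqslant\Lambda$.

(a) By maximality in line 6, there are vertices $v=v_j,v_{j+1},\dots,v_i$ with $v_l\in Z_l$ and $R_{S_l}(v_l,v_{l+1})\leqslant8$. If $\varphi$ vanishes on $Z_i$, then the Cauchy–Schwarz inequality gives
$$\varphi(v)^2\leqslant(i-j)\sum_{l=j}^{i-1}(\varphi(v_l)-\varphi(v_{l+1}))^2\leqslant8(i-j)\sum_{l=j}^{i-1}Q_{S_l}(\varphi)\leqslant\frac{8(i-j)}{\varepsilon}\,Q_{P_i^\pm}(\varphi).$$

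(b) The earlier systems $S_j$ are balanced, and the load is at most $4/k+\varepsilon\Lambda\cdot16/k=8/k$.

(c) By (a) with $j=0$ and by (b), Lemma 3 applies to $P_i^\pm$. Each trace has load at most $8/k$, and the imbalances of the two traces are those of $f_i^+$ and $f_i^-$. Hence $S_i$ is balanced and has load at most $16/k$.

Let $N=|Z_i|$ and $z\in Z_i$. In each trace, the total weight between $z$ and the other vertices, in both directions, is at least the absolute imbalance at $z$. So the conductances at $z$ in $S_i$ sum to at least 1. Let $r(z)$ be the resistance in $S_i$ from $z$ to its nearest other terminal. By Foster's theorem,
$$\sum_{z\in Z_i}r(z)\leqslant\sum_{z\in Z_i}\ \sum_{v:\,c(z,v)>0}c(z,v)R_{S_i}(z,v)<2N .$$
Call $z$ *good* if $r(z)\leqslant4$. At least $N/2$ terminals are good. The nearest neighbors of the good terminals in $Z_{i+1}$ lie outside $Z_{i+1}$, and they are distinct by the triangle inequality. Therefore $|Z_i\setminus Z_{i+1}|$ is at least the number of good terminals inside $Z_{i+1}$. It is also at least the number of good terminals outside $Z_{i+1}$, so it is at least $N/4$. □

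**Theorem 6.** *Every $k$-edge-connected graph has, for all $s$ and $t$, a strategy of risk at most $256\Lambda^2/k=O((\log^2n)/k)$. The strategy can be computed in polynomial time, uses $O(\log n)$ bits of working memory, and takes $O(n\log^2n)$ steps in expectation.*

*Proof.* A move of $P_i^\pm$ is either a single edge or an excursion of some $P_j^\pm$ with $j<i$. Consider the moment just after an edge is traversed, and condition on all random choices made so far. The outer run and the excursions in progress have levels
$$T=i_0>i_1>\dots>i_d\geqslant0 .$$
Put $i_{d+1}=0$. The current move at level $i_a$ ends in $Z_{i_{a+1}}$. For $a<d$ this holds because the move is an excursion of level $i_{a+1}$, and for $a=d$ it holds because $Z_0=V$. After that move, level $i_a$ continues with a fresh, possibly empty, run to $Z_{i_a}$.

The rest of the trip is the concatenation of these $d+1$ runs. By Lemmas 3(a) and 5, it traverses any given edge at most
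$$\sum_{a=0}^d32\Lambda\,(i_a-i_{a+1})\cdot\frac8k=\frac{256\Lambda T}{k}\leqslant\frac{256\Lambda^2}{k}$$
times in expectation. The same bound holds at the start of the trip. Averaging over the random choices consistent with a history proves the bound on the risk. Stopping at the first visit to $t$ only removes traversals.

The VIP has to remember the current vertex and, for each level, whether it is inactive or active with sign $+$ or $-$. So the strategy, and each excursion, is a Markov chain with $O(n3^T)=n^{O(1)}$ states. The weights satisfy
$$\mathrm{out}_{P_i^\pm}=\mathrm{out}_{f_i^\pm}+\varepsilon\sum_{j<i}\mathrm{out}_{S_j},$$
where $\mathrm{out}_{S_j}=\mathrm{out}_{P_j^+}+\mathrm{out}_{P_j^-}$ on $Z_j$. Hence the transition probabilities are rationals of polynomial size. The entries $S_i(u,v)$ and the resistances in line 6 are obtained by solving linear systems of polynomial size.

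Finally, use the same $k$ trees in every application of Lemma 4. Then fewer than $kn$ edges are ever traversed, which gives the bound on the expected length. □

**Corollary 7.** *Every $k$-arc-connected Eulerian digraph has, for all $s$ and $t$, a strategy of risk at most $256\Lambda^2/k$.*

*Proof.* Only Lemma 4 uses that edges can be traversed in both directions. Apply it to the underlying graph, which is $2k$-edge-connected. Let $\phi(a)\in[-2/k,2/k]$ be the net flow of $f^+$ in the direction of arc $a$. Since the digraph is Eulerian, the two systems with weights $2/k\pm\phi(a)$ on the arcs have all the properties listed in Lemma 4. □

## 3 A Characterization by Strength

In this section, we show that large strength is also necessary for a safe trip. We first turn a bound on the capture probability into conditional bounds.

Fix a strategy and a number $q\in(0,1)$. A history is *exposed* if, conditionally on it, some edge is traversed later with probability greater than $q$. The *$q$-truncated walk* follows the strategy, but halts at the first exposed history.

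**Lemma 8.** *If the strategy has capture probability $p$, then the $q$-truncated walk reaches $t$ with probability at least $1-p/q$. Given any of its histories, it later traverses any given edge with probability at most $q$, and at most $q/(1-q)$ times in expectation.*

*Proof.* The adversary may wait for the first exposed history and ambush an edge witnessing it. Hence an exposed history occurs with probability at most $p/q$. The second claim is immediate from the definition. Applying it again after each traversal of the edge bounds the expectation by $q+q^2+\cdots$. □

**Theorem 9.** *In an undirected graph in which $s$ and $t$ have strength $\sigma$,*
$$\frac1{16\,\sigma\lceil\log_2n\rceil}\leqslant\mathrm{val}(G)\leqslant\frac{256\Lambda^2}{\sigma}.$$
*The infimum of the risk over all strategies lies between $1/\sigma$ and $256\Lambda^2/\sigma$.*

*Proof.* For the upper bounds, apply Theorem 6 to a $\sigma$-edge-connected subgraph containing $s$ and $t$.

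Consider a strategy of risk $\rho$, and let $U$ be the set of vertices visited with positive probability. For every nonempty $X\subseteq U\setminus\{t\}$, some history ends in $X$. After that history, the walk must use an edge between $X$ and $U\setminus X$, so there are at least $1/\rho$ such edges. Thus $G[U]$ witnesses $\sigma\geqslant1/\rho$.

It remains to bound $\mathrm{val}(G)$ from below. Start with $U_0=V$. While $s\in U_j$, the graph $G[U_j]$ is not $(\sigma+1)$-edge-connected. So we can choose a nonempty $X_j\subseteq U_j\setminus\{t\}$ with at most $\sigma$ edges to $U_{j+1}=U_j\setminus X_j$. Eventually $s\in X_J$, and we put $X_{J+1}=U_{J+1}$. This partitions $V$ so that each part has at most $\sigma$ edges to parts of higher index. Call a step between different parts a *crossing*. A walk from $s$ to $t$ needs an upward crossing.

Let $d=\lceil\log_2n\rceil$ and $q=1/(8d\sigma)$. Consider the $q$-truncated walk of a strategy with capture probability $p$. By Lemma 8, the probability that one of its first $d$ crossings is upward is at most $d\sigma q$.

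There are at most $n\sigma^d$ sequences of $d$ consecutive downward crossings, as we can choose the last part and trace the sequence backwards. Each sequence forms the first $d$ crossings with probability at most $q^d$. Therefore,
$$1-\frac pq\leqslant d\sigma q+n(\sigma q)^d\leqslant\frac18+\frac1{n^2}<\frac12 ,$$
and $p>q/2$. □

The logarithm in the lower bound is essentially necessary.

**Theorem 10.** *There are arbitrarily large simple graphs with $\sigma=2$ and $\mathrm{val}(G)\leqslant(\log n)^{-1+o(1)}$.*

*Proof.* Take a complete $b$-ary tree of depth $D=\lceil(b+1)\ln b\rceil$ rooted at $s$, and join each of its vertices to a new vertex $t$. In any subgraph containing $s$, a deepest tree vertex has degree at most 2. Hence $\sigma=2$.

At an internal vertex, the VIP chooses uniformly among the $b$ edges to the children and the edge to $t$. At a leaf, the VIP goes to $t$. An ambush placed while the VIP is at an internal vertex succeeds with conditional probability at most $1/(b+1)$. A leaf is reached with probability $(b/(b+1))^D\leqslant1/b$. So $\mathrm{val}(G)\leqslant2/b$, while $\log n=\Theta(b\log^2b)$. □

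We now add guards. Let $G/F$ be obtained by contracting the guarded edges and deleting loops. We call its vertices *nodes*. Let $\sigma_F$ be the strength of the nodes containing $s$ and $t$. If these nodes coincide, then a guarded path gives risk zero, and we put $\sigma_F=\infty$.

**Lemma 11.** *Let $\sigma_F<\infty$. A strategy in $G$ with guards $F$ yields a strategy in $G/F$ whose capture probability and risk are no larger. Conversely, a strategy of risk $\rho$ in $G/F$ yields a strategy of risk at most $2\rho$ in $G$ with guards $F$.*

*Proof.* For the first claim, delete the steps inside nodes and stop at the node of $t$. An adversary in $G$ can simulate any adversary in $G/F$. Also, conditioning on a history in $G/F$ amounts to averaging over histories in $G$.

For the converse, the VIP must not reveal the next edge by heading toward it. On entering a node, the VIP secretly draws the next edge $e$ of the given strategy. The VIP then repeats a fixed closed tour of the node along guarded edges. Once in each lap, at the endpoint of $e$, the VIP leaves along $e$ with probability $1/2$. A node with a single vertex is left at once, and in the node of $t$ the VIP walks to $t$ along guarded edges.

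Suppose that $a$ laps of the current stay are complete. Given $e$, the observed part of this stay has probability $2^{-a}$ or $2^{-a-1}$. Earlier stays depend only on edges already revealed and on independent coins. By Bayes' rule, every future event of the walk in $G/F$ is at most twice as likely as it is given the history in $G/F$ alone. □

**Corollary 12.** *With guards $F$, Theorem 9 holds with $\sigma_F$ in place of $\sigma$ and with the upper bounds doubled. In particular, for Problem 2 on undirected graphs, $\sigma_F\geqslant k$ is necessary for feasibility, and $\sigma_F\geqslant512\Lambda^2k$ is sufficient.*

On planar road maps, it follows that randomization saves few guards.

**Corollary 13.** *In a simple planar graph with unit costs and $k>6$, guarding a shortest $s$-$t$ path is a $\frac{k}{k-6}$-approximation for Problem 2.*

*Proof.* Let $\ell$ be the distance from $s$ to $t$, and let $F$ be feasible. If $\sigma_F=\infty$, then $|F|\geqslant\ell$. Otherwise, $G/F$ has a $k$-edge-connected subgraph on $j\geqslant2$ nodes, including those of $s$ and $t$. Let $U$ be the set of vertices in these nodes. Planarity gives $jk/2\leqslant3|U|$, and $|U|>\ell$ because $G[U]$ is connected. Hence $|F|\geqslant|U|-j\geqslant(1-6/k)\ell$. □

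## 4 A Superconstant Lower Bound

In this section, we show that the bound in Theorem 6 cannot be improved to $O(1/k)$, even for the capture probability. The VIP cannot choose precisely when to leave a part of the graph, so some parts are visited more often than others. Over many scales, these differences force some vertices to be visited too often.

Let $L$ be a sufficiently large multiple of 3, let $b=\lceil3\log_2L\rceil$, and let $k=b^{2L}$. The graph $H$ is a finite hierarchical lattice with an added vertex $t$. Its other vertices are the words in $\{1,\dots,b\}^L$, and $s$ is any word. For $0\leqslant i\leqslant L$, a *block of level $i$* consists of the $b^i$ words with a given prefix of length $L-i$. A block of positive level splits into $b$ *children*.

Two words whose smallest common block has level $i+1$ are joined by $2k/b^{2i+1}$ parallel edges. Every word is joined to $t$ by $k/b^L$ parallel edges.

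**Lemma 14.** *The graph $H$ is $k$-edge-connected, and $\sigma=\lambda=k$. Every word is incident to at most $2k/b^i$ edges leaving its block of level $i$.*

*Proof.* The cut around $t$ has $k$ edges. Every other cut splits a block. Take a smallest such block, say of level $i+1$. Its children are not split, so the cut has at least $(b-1)b^{2i}\cdot2k/b^{2i+1}\geqslant k$ edges. The number of edges in the last claim is
$$\sum_{j=i}^{L-1}(b-1)b^j\frac{2k}{b^{2j+1}}+\frac k{b^L}=\frac{2k}{b^i}-\frac{k}{b^L}.\qquad\square$$

Put $C=\frac18(L/b)^{1/4}$ and $q=C/(4k)$. Since $L$ is large, $1\leqslant C\leqslant L$ and $q\leqslant1/2$. Consider the $q$-truncated walk of any strategy in $H$. By Lemmas 8 and 14, the following hold given any history.

- **(A)** The next step leaves the current block of level $i$ with probability at most $C/b^i$.
- **(B)** The expected number of future steps starting at any given word is at most $C$.

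For a block $B$, let $N(B)$ be the number of steps of the truncated walk that start in $B$, and let $a(B)=N(B)/|B|$. Call $B$ *uneven* if the values of $a$ on two of its children differ by at least $1/(8C)$.

**Lemma 15.** *If the children of $B$ have size $h\geqslant8C$, then*
$$\Pr[B\text{ is uneven}]\geqslant\frac{\mathbb E\,a(B)}{2C}-\Pr[\text{the truncated walk halts in }B].$$

*Proof.* Let $B_1,\dots,B_b$ be the children, and let $w=h/(8C)\geqslant1$. Condition on the history just before the first step that starts in $B$. Suppose that $B$ is not uneven and the walk does not halt in $B$. Then the counts $N(B_j)$ differ pairwise by less than $w$, and one of three cases occurs.

CASE 1. Some count is zero. Then all counts are below $w$, so the walk leaves its current child in fewer than $w$ steps. By (A), this has probability at most $wC/h=1/8$.

CASE 2. $N(B_1)>8Ch$. By (B) and Markov's inequality, this has probability at most $1/8$.

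CASE 3. All counts are positive, and $N(B_1)\leqslant8Ch$. There are at most $8Ch(3w)^{b-1}$ possible vectors $(n_1,\dots,n_b)$ of counts. Fix one, and call a step *critical* if it is the $n_j$-th step starting in $B_j$ for some $j$. Whether a step is critical is determined before it is taken. All $b$ critical steps must occur and leave their respective children. By (A), this has probability at most $(C/h)^b$. So this case has probability at most
$$8Ch\,(3w)^{b-1}(C/h)^b=8C^2(3/8)^{b-1}\leqslant16/L\leqslant1/4 .$$

The three cases together have probability at most $1/2$. Hence, with probability at least $\frac12\Pr[N(B)>0]$, the block $B$ is uneven or the walk halts in it. Finally, (B) gives $\mathbb E\,a(B)\leqslant C\Pr[N(B)>0]$. □

**Theorem 16.** *There are arbitrarily large simple $k$-edge-connected graphs, with $k=n^{\Theta(1)}$ and $\sigma=\lambda=k$, for which $\mathrm{val}(G)\geqslant(\log n)^{1/4-o(1)}/k$.*

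*Proof.* We first show that $\mathrm{val}(H)\geqslant q/2$. Suppose that some strategy has a smaller capture probability. By Lemma 8, its $q$-truncated walk reaches $t$ with probability at least $1/2$.

Let $\mu$ be the expectation of $a$ on the block of all words. It is finite by (B). The walk takes $b^L\mu$ steps in expectation, so (A) with $i=L$ gives $\mu\geqslant1/(2C)$.

Let $\Phi_i$ be the average of $a(B)^2$ over the blocks of level $i$. If $N$ counts the steps starting at a single word, then (B) gives
$$\mathbb E N^2\leqslant2\sum_{j\geqslant1}\mathbb E\max\{N-j+1,0\}\leqslant2C\sum_{j\geqslant1}\Pr[N\geqslant j]=2C\,\mathbb EN .$$
Averaging over the words, we obtain
$$\mathbb E\,\Phi_0\leqslant2C\mu.\tag2$$

The difference $\Phi_i-\Phi_{i+1}$ is the average, over the blocks of level $i+1$, of the variance of $a$ among their children. In particular, it is nonnegative. For an uneven block, this variance is at least $1/(128bC^2)$.

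Let $L/3\leqslant i<2L/3$. Then $b^i\geqslant8C$, and there are at least $8C^2$ blocks of level $i+1$. The walk halts in at most one of them. By Lemma 15, the expected fraction of these blocks that are uneven is at least
$$\frac\mu{2C}-\frac1{8C^2}\geqslant\frac\mu{4C}.$$
Summing over these $L/3$ levels gives
$$\mathbb E\,\Phi_0\geqslant\frac L3\cdot\frac{\mu}{512\,bC^3}.$$
Together with (2), this yields $C^4\geqslant L/(3072b)$, which contradicts $C^4=L/(4096b)$. Therefore,
$$\mathrm{val}(H)\geqslant\frac q2=\frac{(L/b)^{1/4}}{64k}.$$

All degrees in $H$ are at most $2k$. Replace each vertex by a clique of size $2k$, attach its edges to distinct vertices of the clique, and choose $s$ and $t$ in their respective cliques. The resulting graph $G$ is simple and $k$-edge-connected, and has $\sigma=\lambda=k$. Guarding the clique edges can only lower the capture probability, so Lemma 11 gives $\mathrm{val}(G)\geqslant\mathrm{val}(H)$. Since $n=2k(b^L+1)$, we have $k=n^{\Theta(1)}$ and $L/b=(\log n)^{1-o(1)}$. □

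## 5 Two Obstacles in Directed Graphs

In this section, we show that Corollary 7 fails without the Eulerian assumption, and that the polynomial algorithm of [2] for fixed $k$ has no analogue for Problem 2 on digraphs unless P = NP. Lemma 8 holds for digraphs with the same proof.

**Theorem 17.** *For every $k$ and every $\delta\in(0,1)$, there is a $k$-arc-connected digraph with $\mathrm{val}(G)\geqslant1-\delta$.*

*Proof.* Take $k$ internally disjoint directed $s$-$t$ paths of length $\ell$. Add $k$ parallel arcs from every internal vertex to $s$, and $k$ parallel arcs from $t$ to every other vertex. At least $k$ arcs leave every nonempty proper subset of the vertices.

Let $q=1-\delta/2$, and consider the $q$-truncated walk of a strategy with capture probability $p$. To reach $t$, it must traverse one of the paths without interruption. It enters the paths at most $kq/(1-q)$ times in expectation, and each attempt succeeds with conditional probability at most $q^{\ell-1}$. Hence $1-p/q\leqslant kq^\ell/(1-q)$. For large $\ell$, the right side is at most $\delta/2$, and so $p\geqslant1-\delta$. □

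**Theorem 18.** *For every fixed $\varepsilon>0$, Problem 2 on acyclic digraphs with $k=2$ is NP-hard to approximate within a factor of $2^{\log^{1-\varepsilon}n}$.*

*Proof.* In an acyclic digraph, $F$ is feasible if and only if there is a set $U\supseteq\{s,t\}$ such that every vertex of $U\setminus\{t\}$ has a guarded arc into $U$ or at least $k$ arcs into $U$. For necessity, take the vertices visited with positive probability. For sufficiency, follow a guarded arc into $U$ if there is one, and otherwise a uniformly random arc into $U$. No vertex is visited twice, so the risk is at most $1/k$.

Dinur and Safra [10] proved that, for every fixed $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ the least number of true variables that satisfies a monotone formula of size $N$. Write the formula with gates of fan-in two. Create a vertex for each gate and each variable, and let $s$ be the output gate. Each variable has one arc to $t$, of cost 1. Each OR gate has arcs of cost 0 to its inputs. Each AND gate has arcs to its inputs whose cost exceeds the number of variables.

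Given a satisfying assignment, guard the arcs of the OR gates and of the true variables. This is feasible, with $U$ consisting of $t$ and the true gates and variables.

Conversely, suppose that a feasible set contains no arc of an AND gate. Then the variables in $U$ are guarded, each OR gate in $U$ has an input in $U$, and each AND gate in $U$ has both inputs in $U$. So the guarded variables satisfy the formula. Any other feasible set costs more than the all-true assignment. The reduction therefore preserves approximation, and $n=O(N)$. □

## 6 Conclusion

We studied the VIP routing problem behind minimum vulnerability when the adversary watches the trip. In undirected graphs, the optimal capture probability is the reciprocal of the strength up to polylogarithmic factors, and such factors are needed in both directions.

Our bounds place the exponent of $\log n$ in the upper bound between $1/4$ and $2$, and we have not determined it. We also do not know whether a sufficiently large constant edge-connectivity guarantees a capture probability of at most $1/2$, since the graphs of Theorem 16 have $k$ polynomial in $n$. Two further questions are to approximate Problem 2 on general undirected graphs, and to find the parameter that replaces strength in general digraphs.
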